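# Strategic Communication with a Slightly Wrong Prior: How Far State Information Protects the Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Tomala characterized the utility of an encoder who persuades, over a noisy channel, a decoder holding private state information. Their decoder knows the source distribution exactly. We ask whether the state information compensates for a small error in this knowledge. Alphabets are finite, the capacity is positive, and some state symbol is compatible with every source symbol. At block-length $n$, the decoder's i.i.d. prior is at distance $\varepsilon_n\to0$ from the truth and is known to the encoder.

If $\varepsilon_n\ll n^{-1/2}$, the limit value is unchanged. If $n^{-1/2}\ll\varepsilon_n\ll n^{-1/4}$, it is given by a single-letter formula with two Wyner-Ziv test channels, one true and one believed, which make the same predictions about the state. This formula equals the common-prior value for all utility functions if and only if the state channel has full row rank. The exponent $1/4$ cannot be improved in general. For a class of state channels that includes erasure channels, a larger error lets the encoder use pure noise to make the decoder almost certain of a mere guess. The converse rests on an inequality for leave-one-out beliefs that holds for every code.

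## I. Introduction

How well must a strategic decoder know the source? In the model of Le Treust and Tomala [1], an encoder commits to a block code for an i.i.d. source $U^n$. The decoder observes a noisy channel output and private state information $Z^n$, then takes the actions that maximize its own utility. The encoder's optimal utility converges to a concavification under the Wyner-Ziv constraint [2]. Both devices compute with the same source distribution.

An autonomous decoder is more likely to hold an estimate of that distribution. Over $n$ symbols, a small estimation error becomes a large likelihood ratio, which the encoder can exploit. The state information is then the decoder's only means of checking what it is told. We study how effective this check is.

In Economics, the persuasion game of Kamenica and Gentzkow [3] was extended to heterogeneous priors by Alonso and Câmara [4]. In their one-shot game, the receiver's posterior is a fixed function of the sender's, and this function tends to the identity as the priors merge. Manipulation of a receiver who neglects correlations is studied in [5], and robustness to the receiver's preferences in [6]. Feng and Tang [7] impose approximate calibration on the sender as a constraint, whereas here it is derived from the state information. The rank condition we obtain is akin to that of Crémer and McLean [8].

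In Information Theory, persuasion over a noisy channel with a common prior is solved in [9] without state information and in [1] with it. Mismatched priors are treated for quadratic costs in [10], [11]. The authors of [1] note that their noise-free case is related to persuasion with heterogeneous beliefs, but their devices disagree only because one of them observes $Z^n$. We know of no coding theorem that combines this source of disagreement with a wrong prior.

Under the assumptions of Sec. II, and for an error $\varepsilon_n\to0$, our contributions are the following.

- We characterize the limit value for $n^{-1/2}\ll\varepsilon_n\ll n^{-1/4}$. The encoder can separate the decoder's beliefs from the truth, but only in directions that the state cannot detect.
- We bound the error of the decoder's prediction of each $Z_i$ from all its other observations, uniformly over codes. The chain rule does not give this bound, because the decoder uses future states as well as past ones.
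- If the state channel lacks full row rank, the formula of [1] fails for some utilities once $\varepsilon_n\gg n^{-1/2}$. With full row rank, however noisy the state, it holds for all utilities whenever $\varepsilon_n\ll n^{-1/4}$.
- For factorizable state channels of full row rank, such as erasure channels and Z-channels, this protection ends at $n^{-1/4}$.

Beyond $n^{-1/4}$ we prove lower bounds only.

Sec. II states the problem, Sec. III the results, and Sec. IV an example with both thresholds. The proofs are in App. A–D.

## II. Strategic Coding Problem

### A. Coding Strategies and Utility Functions

The alphabets $\mathcal U,\mathcal Z,\mathcal X,\mathcal Y,\mathcal V$ are finite, with $|\mathcal U|\ge2$. Logarithms are natural and $\|\cdot\|$ is the $L^1$ norm. The source is i.i.d. with a distribution $P$ of full support. The state is the output of a memoryless channel $\Gamma(z|u)$. The communication channel $\mathcal T(y|x)$ is memoryless with capacity $C>0$. **Throughout, we assume that some state $z_0$ excludes no source symbol:**
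$$\gamma:=\min_u\Gamma(z_0|u)>0.\tag{1}$$
This covers positive channels, erasure channels and Z-channels. For $p\in\Delta(\mathcal U)$, we write $p\Gamma$ for the distribution of the state and $p^z(u)=p(u)\Gamma(z|u)/p\Gamma(z)$ for the updated belief.

**Definition II.1 (Strategies and Utilities).** An encoding strategy is a map $\sigma:\mathcal U^n\to\Delta(\mathcal X^n)$. A decoding strategy is a map $\tau:\mathcal Y^n\times\mathcal Z^n\to\Delta(\mathcal V^n)$. The utility functions are $\phi_{\mathsf e},\phi_{\mathsf d}:\mathcal U\times\mathcal Z\times\mathcal V\to\mathbb R$.

### B. Persuasion Game with Two Priors

The decoder knows $\Gamma$, $\mathcal T$ and $\sigma$, but believes that the source is i.i.d. with a distribution $Q$ of full support. The encoder knows $P$ and $Q$. Let $P_\sigma$ and $Q_\sigma$ be the two resulting distributions of $(U^n,Z^n,X^n,Y^n)$. They have the same support.

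**Definition II.2 (Value).** Let $\mathsf{BR}_Q(\sigma)$ be the set of $\tau$ maximizing $\mathbb E_{Q_\sigma,\tau}\sum_i\phi_{\mathsf d}(U_i,Z_i,V_i)$. The encoder's value is
$$\Phi^n(Q)=\sup_\sigma\ \min_{\tau\in\mathsf{BR}_Q(\sigma)}\ \mathbb E_{P_\sigma,\tau}\Big[\frac1n\sum_{i=1}^n\phi_{\mathsf e}(U_i,Z_i,V_i)\Big].$$

The case $Q=P$ is the problem of [1].

## III. Characterizations

### A. Double Splitting with Information Constraints

**Definition III.1 (Average Utility and Entropy).** For a true distribution $p$ and a belief $q$, both taken before the state is observed, let
$$\mathcal V^\star(z,q)=\operatorname*{argmax}_v\sum_uq(u)\Gamma(z|u)\phi_{\mathsf d}(u,z,v),$$
$$\Psi(p,q)=\sum_z\ \min_{v\in\mathcal V^\star(z,q)}\sum_up(u)\Gamma(z|u)\phi_{\mathsf e}(u,z,v).$$
Let $h(p)$ be the conditional entropy $H(U|Z)$ when $U\sim p$.

The function $h$ is concave. The function $\Psi$ is Lipschitz in $p$, uniformly in $q$. It is also lower semicontinuous, since $\mathcal V^\star(z,q')\subset\mathcal V^\star(z,q)$ for $q'$ near $q$.

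**Definition III.2 (Double Splitting).** Let $\Phi^\sharp$ be the supremum of $\sum_w\lambda_w\Psi(p_w,q_w)$ over finite families $(\lambda_w,p_w,q_w)$, with $\lambda$ a probability vector, such that
$$\sum_w\lambda_wp_w=\sum_w\lambda_wq_w=P,\tag{2}$$
$$p_w\Gamma=q_w\Gamma\quad\text{for all }w,\tag{3}$$
$$\sum_w\lambda_wh(p_w)\ge h(P)-C,\qquad\sum_w\lambda_wh(q_w)\ge h(P)-C.\tag{4}$$
Let $\Phi^\star$ be the same supremum restricted to $p_w=q_w$.

- The quantity $\Phi^\star$ is the common-prior value of [1].
- A double splitting is a pair of test channels from $U$ to $W$. By (3), they induce the same distribution of $(W,Z)$. By (4), each satisfies $I(U;W|Z)\le C$.

### B. Main Result

**Theorem III.3 (Main Result).** Let $Q_n\to P$ and $\varepsilon_n=\|Q_n-P\|$.

1. We have $\liminf\Phi^n(Q_n)\ge\Phi^\star$. If $\sqrt n\,\varepsilon_n\to0$, then $\Phi^n(Q_n)\to\Phi^\star$.
2. If $\sqrt n\,\varepsilon_n\to\infty$, then $\liminf\Phi^n(Q_n)\ge\Phi^\sharp$.
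3. There is a constant $c$, depending only on $P,\Gamma,\mathcal T$ and $\max|\phi_{\mathsf e}|$, such that for all $n$ and $Q$ with $\delta:=n^{-1/4}+n^{1/4}\|Q-P\|\le1/2$,
$$\Phi^n(Q)\le\Phi^\sharp+c\,\delta\ln(1/\delta).$$

In particular,
$$n^{-1/2}\ll\varepsilon_n\ll n^{-1/4}\quad\Longrightarrow\quad\lim_{n\to\infty}\Phi^n(Q_n)=\Phi^\sharp .$$

The lower bounds are proved in App. B and the upper bounds in App. C. The main step of the converse concerns the *leave-one-out beliefs*
$$p_i=P_\sigma(U_i=\cdot\,|Y^n,Z^{-i}),\qquad q_i=Q_\sigma(U_i=\cdot\,|Y^n,Z^{-i}),$$
where $Z^{-i}$ is $Z^n$ without $Z_i$.

**Proposition III.4 (Leave-One-Out Calibration).** There is a constant $c$, depending only on $P$ and $\gamma$, such that for all $n$, all $\sigma$ and all $Q\ge P/2$,
$$\sum_{i=1}^n\mathbb E_{P_\sigma}D(p_i\Gamma\,\|\,q_i\Gamma)\le c\sqrt n\,\big(1+nD(P\|Q)\big).\tag{5}$$

For arbitrary pairs of distributions on $\mathcal Z^n$, the factor $\sqrt n$ would have to be of order $n$. Biasing the parity of $n$ fair bits costs a bounded divergence and changes every leave-one-out prediction. The gain in (5) comes from the noise in $\Gamma$, which the encoder does not control.

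### C. False Certainty beyond $n^{-1/4}$

**Definition III.5 (Factorizable State Channel).** The channel $\Gamma$ is *factorizable* if there are positive functions $a,b$ such that $\Gamma(z|u)=a(u)b(z)$ whenever $\Gamma(z|u)>0$.

This condition appears in the work of Csiszár and Narayan [12] on erasures-only capacity. Erasure channels and Z-channels satisfy it.

Let $(U,Z)$ have the true distribution, and let $\hat U$ be a guess drawn from $P^Z$, independently of $U$ given $Z$. If the decoder takes this guess for the truth, the encoder obtains
$$\Phi^\flat=\mathbb E\,g(\hat U,Z),\qquad g(\hat u,z)=\min_{v\in\operatorname{argmax}\phi_{\mathsf d}(\hat u,z,\cdot)}\ \sum_uP^z(u)\phi_{\mathsf e}(u,z,v).$$

**Theorem III.6 (False Certainty).** Assume that $\Gamma$ is factorizable, $Q_n\to P$ and $n^{1/4}\varepsilon_n\to\infty$. With $\alpha=\min\{1,C/h(P)\}$,
$$\liminf\Phi^n(Q_n)\ge\alpha\,\Phi^\flat+(1-\alpha)\Psi(P,P).$$

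The proof is in App. D. With probability tending to one, the encoder constructed there sends a uniformly random message. Yet the decoder's posterior on the encoded part of the block concentrates on a single sequence.

Call a sequence $Q_n\to P$ *harmless* if $\Phi^n(Q_n)\to\Phi^\star$ for all action sets and all utility functions.

**Corollary III.7 (Thresholds).**

1. Suppose that the rows $\Gamma(\cdot|u)$ are linearly dependent. Then $(Q_n)$ is harmless if $\varepsilon_n\ll n^{-1/2}$, and is not harmless if $\varepsilon_n\gg n^{-1/2}$.
2. Suppose that the rows are linearly independent. Then $(Q_n)$ is harmless if $\varepsilon_n\ll n^{-1/4}$. If $\Gamma$ is also factorizable, $(Q_n)$ is not harmless if $\varepsilon_n\gg n^{-1/4}$.

*Proof.* The positive statements follow from Theorem III.3, since independent rows turn (3) into $p_w=q_w$. For the negative statements we take $\phi_{\mathsf e}=-\phi_{\mathsf d}$. Then $p\mapsto\Psi(p,p)$ is concave, so $\Phi^\star=\Psi(P,P)$.

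For 1, choose $d\ne0$ with $d\Gamma=0$, which implies $\sum_ud(u)=0$. Let $\mathcal V=\{\pm1\}$ and $\phi_{\mathsf d}=v\,d(u)/P(u)$, so that $\Phi^\star=0$. For small $\eta>0$, the two equally weighted pairs $(P\pm\eta d,P\mp\eta d)$ satisfy (2)–(4). They give $\Phi^\sharp\ge\eta\sum_ud(u)^2/P(u)>0$.

For 2, let the decoder either abstain, for a utility of $0$, or bet on a source symbol. A correct bet earns $1$. The penalty for a wrong bet is so large that every bet has negative expectation under $P^{z_0}$, which has full support. Betting on $\hat U$ is never better than the true best reply, and it is strictly worse at $z_0$. Hence $\Phi^\flat>\Psi(P,P)$, and Theorem III.6 applies. ∎

**Remark III.8 (Training Samples).** A prior estimated from $N$ public samples has an error of order $N^{-1/2}$. The two thresholds thus correspond to $N\approx n$ and $N\approx\sqrt n$.

**Remark III.9 (Open Cases).** In general, we do not determine the limit at the two critical scales or beyond $n^{-1/4}$. For non-factorizable channels of full row rank, such as the one in the example of [1], we do not know whether the protection extends further.

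## IV. Example with Two Bits and an Erasure State

The source is a pair of independent fair bits. The state equals the first bit, except that it is erased with probability $\xi\in(0,1)$. The channel carries two bits without noise. The decoder believes that the source bits are independent, each with mean $1/2+\beta_n$, where $0<\beta_n\to0$.

On each bit, the decoder may abstain or bet. A correct bet earns $1$ and a wrong bet costs $3$. The encoder's utility is the opposite of the decoder's total.

| Error of the prior | Limit value of the encoder |
|---|---|
| $\beta_n\ll n^{-1/2}$ | $\xi-1$ |
| $n^{-1/2}\ll\beta_n\ll n^{-1/4}$ | $\xi+2$ |
| $n^{-1/4}\ll\beta_n$ | lower limit at least $2\xi+2$ |

In the first regime, silence is optimal. The decoder bets on the unerased bits only.

In the second regime, (3) forces $p_w$ and $q_w$ to agree on the first bit. The decoder therefore earns at least $1-\xi$ on that bit, and at least $-3$ on the other. Both bounds are attained when $p_w$ and $q_w$ leave the first bit uniform and fix the second bit at opposite values. The decoder then loses almost every bet on the bit it cannot check.

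In the third regime, we encode the two bits separately, so that posteriors factorize and utilities add. Theorem III.3 still gives $3$ on the second bit. Theorem III.6, with $\alpha=1$, gives $2\xi-1$ on the first. The decoder now bets on the erased positions as well, and loses half of these bets.

## Appendix A. Preliminaries

The letter $c$ denotes positive constants that may change from line to line and do not depend on $n$, $Q$ or $\sigma$. Let $Q\ge P/2$ and put
$$\varepsilon=\|Q-P\|,\qquad\rho=Q/P,\qquad\Lambda=-\sum_{i=1}^n\ln\rho(U_i),\qquad K=\mathbb E_P\Lambda=nD(P\|Q).$$
Then $Q_\sigma=e^{-\Lambda}P_\sigma$ and $|\ln\rho|\le c\varepsilon$. Pinsker's inequality and the $\chi^2$ bound on the divergence give
$$n\varepsilon^2/2\le K\le cn\varepsilon^2,\qquad|\Lambda|\le cn\varepsilon,\qquad\operatorname{Var}_P\Lambda\le cK.\tag{6}$$

**Lemma 1 (Contraction).** Let $\mathcal N$ be a channel on $\mathcal U$ with an output that has probability at least $\kappa>0$ under every input. If $O_1,\dots,O_n$ are i.i.d. with distribution $P\mathcal N$, then $\sum_i\ln\frac{P\mathcal N}{Q\mathcal N}(O_i)$ has mean at most $(1-\kappa)K$ and variance at most $cK$.

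*Proof.* The channel $\mathcal N$ is a mixture that gives weight $\kappa$ to a constant channel. Convexity and data processing bound the mean. The ratio $Q\mathcal N/P\mathcal N$ is an average of values of $\rho$, so each term is at most $c\varepsilon$ in absolute value. ∎

**Lemma 2 (Comparison of Posteriors).** Let $\mu,\mu'$ be nonnegative measures on a finite set of pairs $(\omega,o)$. Then
$$\sum_o\mu'(o)\,\|\mu(\cdot|o)-\mu'(\cdot|o)\|\le2\|\mu-\mu'\|.$$
Hence, for any distribution $\pi$ of $O$ and any $t>0$,
$$\mathbb E_\pi\|\mu(\cdot|O)-\mu'(\cdot|O)\|\le\frac2t\|\mu-\mu'\|+2\,\pi\{\mu'(O)<t\,\pi(O)\}.$$

*Proof.* Each term of the first sum is at most $\|\mu(\cdot,o)-\mu'(\cdot,o)\|+|\mu(o)-\mu'(o)|$. For the second bound, split according to whether $\pi(o)\le\mu'(o)/t$. ∎

We also use the following known results.

- **Channel coding** [13]. Every rate below $C$ is achievable with exponentially small maximal error. A random i.i.d. code of rate below the mutual information has exponentially small expected error. The optimal output distribution $R^\star$ satisfies $D(\mathcal T(\cdot|x)\|R^\star)\le C$ for all $x$.
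- **Soft covering** [14]. Pass a uniformly chosen word of a random i.i.d. code through a memoryless channel. If the rate exceeds the mutual information, the expected $L^1$ distance between the output distribution and the i.i.d. one is exponentially small.
- **Change of measure** [15]. We have $\mathbb E_SF\le D(S\|S')+\ln\mathbb E_{S'}e^F$. In particular, if $\mathbb E_{S'}e^{tF}\le e^{cnt^2}$ for all $t>0$, then $\mathbb E_SF\le2\sqrt{cnD(S\|S')}$.
- **Hoffman's bound** [16]. For all $p,q\in\Delta(\mathcal U)$, there is $p'\in\Delta(\mathcal U)$ with $p'\Gamma=q\Gamma$ and $\|p'-p\|\le c\|p\Gamma-q\Gamma\|$, where $c$ depends only on $\Gamma$.

## Appendix B. Achievability Proof of Theorem III.3

We use two likelihood encoders [17] on one Wyner-Ziv codebook. One is used almost always, while the decoder attributes its observations to the other.

Fix a family satisfying (2)–(4), with all $\lambda_w>0$. Mix each $p_w$ and $q_w$ with $P$, using the same small weight. This preserves (2) and (3), gives full supports, and makes (4) strict because $h$ is concave and $C>0$. By lower semicontinuity, the loss in utility is arbitrarily small.

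Write $Q=Q_n$. We first assume $\sqrt n\,\varepsilon_n\to\infty$, so that $K\to\infty$ and $K=o(n)$.

### A. Codebook

Both test channels have the same $I(W;Z)$. We can therefore choose rates $\mathsf R<C$ and $\mathsf R_{\mathsf L}<I(W;Z)$ whose sum exceeds $I(U;W)$ for both. If $I(W;Z)=0$, we take $\mathsf R_{\mathsf L}=0$.

Draw words $w^n(j)$ i.i.d. from $\lambda$, indexed by pairs $j=(m,l)$ of rates $(\mathsf R,\mathsf R_{\mathsf L})$. The index $m$ is sent with a channel code.

Define two distributions $A$ and $B$ of $(j,U^n,Z^n,Y^n)$. The index $j$ is uniform. Given $j$, the $U_i$ are independent, with distribution $p_{w_i(j)}$ under $A$ and $q_{w_i(j)}$ under $B$. The sequences $Z^n$ and $Y^n$ are then produced by their channels. By (3), $A$ and $B$ give the same distribution $\pi$ to $(j,Y^n,Z^n)$.

By soft covering and channel coding, there is an estimator $\hat\jmath(Y^n,Z^n)$ such that, on average over codebooks and for large $n$,
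$$\|A_{U^n}-P^{\otimes n}\|+\|B_{U^n}-P^{\otimes n}\|+\pi\{\hat\jmath\ne j\}\le e^{-cn}.\tag{7}$$

Consider the channel $\mathcal N(w,z|u)=\lambda_wq_w(u)\Gamma(z|u)/P(u)$. By (1), it satisfies the hypothesis of Lemma 1 for some $\kappa>0$. Put
$$\Lambda'=\sum_i\ln\frac{P\mathcal N}{Q\mathcal N}(w_i(j),Z_i),\qquad t=e^{-(1-2\kappa/3)K}.$$
Since $(Q\mathcal N/P\mathcal N)(w,z)=\sum_uq_w^z(u)\rho(u)$, we have
$$\mathbb E_B\big[e^{-\Lambda}\,\big|\,j,Y^n,Z^n\big]=e^{-\Lambda'}.\tag{8}$$
Averaged over codebooks, the pairs $(w_i(j),Z_i)$ are i.i.d. with distribution $P\mathcal N$. Lemma 1 and Chebyshev's inequality then give $\pi\{e^{-\Lambda'}<t\}\to0$ on average.

By Markov's inequality, we can fix codebooks for which this convergence holds, (7) holds with a smaller $c$, and the overall frequency of the symbols $w$ tends to $\lambda$.

### B. Encoder

Let $E=\{\Lambda\ge(1-\kappa/3)K\}$. By (6), $P^{\otimes n}(E)\to1$. The encoder draws $j$ from $A(j|u^n)$ if $u^n\in E$, and from $B(j|u^n)$ otherwise. By (7),
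$$\|P_\sigma-\mathbb 1_EA-\mathbb 1_{E^c}B\|\le e^{-cn},\qquad\|P_\sigma-A\|\to0.\tag{9}$$

### C. Control of the Posterior Beliefs

Let $\widetilde B=e^{-\Lambda}\mathbb 1\{j=\hat\jmath\}B$. We have
$$\|Q_\sigma-\widetilde B\|\le e^{-cn+o(n)}+\|e^{-\Lambda}\mathbb 1_E(A-B)\|\le e^{-cn+o(n)}+2e^{-(1-\kappa/3)K}=o(t).\tag{10}$$
The first inequality uses $Q_\sigma=e^{-\Lambda}P_\sigma$, the bound $|\Lambda|=o(n)$, (7) and (9). The second uses the definition of $E$.

With $\pi$-probability tending to one, we have $j=\hat\jmath$, $\pi(\hat\jmath|Y^n,Z^n)\ge1/2$ and $e^{-\Lambda'}\ge t$. On this event, (8) gives
$$\widetilde B(Y^n,Z^n)\ge\tfrac t2\,\pi(Y^n,Z^n).$$
By Lemma 2 and (10), the decoder's posterior on $U^n$ is within $o(1)$ of $\widetilde B(\cdot|Y^n,Z^n)$, in probability. The latter is a product distribution whose factors are proportional to $q^{Z_i}_{w_i(\hat\jmath)}(u)\rho(u)$, and $\rho\to1$. Hence, with probability tending to one, every best reply satisfies $V_i\in\mathcal V^\star(Z_i,q_{w_i(j)})$ for all $i$.

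Under $A$, the distribution of $U_i$ given $(j,Y^n,Z^n)$ is $p^{Z_i}_{w_i(j)}$. By (9), every best reply therefore gives the encoder at least
$$\mathbb E\Big[\frac1n\sum_i\Psi(p_{w_i(j)},q_{w_i(j)})\Big]-o(1)=\sum_w\lambda_w\Psi(p_w,q_w)-o(1).$$
This proves part 2.

If $p_w=q_w$ for all $w$, then $A=B$, and the term involving $E$ in (10) vanishes. The argument then works with $t=\min e^{-\Lambda}=e^{-o(n)}$ for any $Q_n\to P$. This proves the lower bound in part 1. ∎

## Appendix C. Converse Proof of Theorem III.3

Fix $\sigma$. We may assume $Q\ge P/2$, since otherwise $\delta$ is bounded below and part 3 holds for $c$ large enough. Expectations without a subscript are under $P_\sigma$.

Under both priors, $Z_i$ is independent of $(Y^n,Z^{-i})$ given $U_i$. So $\tau$ is a best reply exactly when $V_i\in\mathcal V^\star(Z_i,q_i)$ almost surely for each $i$. The worst best reply gives the encoder
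$$\frac1n\sum_i\mathbb E\,\Psi(p_i,q_i).\tag{11}$$
We show that the family $(p_i,q_i)$, indexed by $(i,Y^n,Z^{-i})$ with $i$ uniform, nearly satisfies (2)–(4).

Define a hybrid distribution that combines the true observations with the decoder's interpretation of them:
$$S(u^n,z^n,x^n,y^n)=P_\sigma(y^n,z^n)\,Q_\sigma(u^n,x^n|y^n,z^n).$$
By data processing, $D(S\|Q_\sigma)\le K$.

### A. Proof of Proposition III.4

The argument is a discrete integration by parts, in the spirit of the $\sqrt n$ bound on the total influence of a monotone Boolean function [18]. Put $r_i=p_i\Gamma$, $\tilde r_i=q_i\Gamma$, and
$$L(y^n,z^n)=\ln\frac{P_\sigma(y^n,z^n)}{Q_\sigma(y^n,z^n)},\qquad G=\sum_i\Big(\frac{\mathbb 1\{Z_i=z_0\}}{\Gamma(z_0|U_i)}-1\Big).$$
Given $(U^n,X^n,Y^n)$, under either prior, the terms of $G$ are independent, centered and bounded by $1/\gamma$. Hence $\mathbb EG^2\le cn$. Hoeffding's lemma and change of measure give $\mathbb E_SG\le c\sqrt{nK}$.

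Let $L^{(i)}$ be the value of $L$ after $Z_i$ is replaced by $z_0$. It is finite by (1). Conditioning on $(U^n,Y^n,Z^{-i})$ gives
$$\mathbb E\Big[L\,\frac{\mathbb 1\{Z_i=z_0\}}{\Gamma(z_0|U_i)}\Big]=\mathbb EL^{(i)}.$$
Since $r_i$ and $\tilde r_i$ are the conditional distributions of $Z_i$ given $(Y^n,Z^{-i})$,
$$L^{(i)}-L=\ln\frac{r_i(z_0)}{\tilde r_i(z_0)}-\ln\frac{r_i(Z_i)}{\tilde r_i(Z_i)}.$$
Taking expectations and summing over $i$, we obtain
$$\sum_i\mathbb ED(r_i\|\tilde r_i)=\sum_i\mathbb E\ln\frac{r_i(z_0)}{\tilde r_i(z_0)}-\mathbb E[LG].\tag{12}$$

Under $S$, the distribution of $U_i$ given $(Y^n,Z^n)$ is $q_i(u)\Gamma(Z_i|u)/\tilde r_i(Z_i)$. Therefore
$$\mathbb E_SG=\sum_i\mathbb E\Big[\frac{r_i(z_0)}{\tilde r_i(z_0)}-1\Big].$$
Applying $\ln x\le x-1$ and the Cauchy–Schwarz inequality to (12) gives
$$\sum_i\mathbb ED(r_i\|\tilde r_i)\le c\sqrt{nK}+c\sqrt{n\,\mathbb EL^2}.\tag{13}$$

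It remains to bound $\mathbb EL^2$. We have $e^{-L}=\mathbb E[e^{-\Lambda}|Y^n,Z^n]$. Jensen's inequality gives $L\le\mathbb E[\Lambda|Y^n,Z^n]$, so by (6),
$$\mathbb E(L^+)^2\le\mathbb E\Lambda^2\le K^2+cK.$$
Also $\mathbb Ee^{-L}=1$, so $P_\sigma\{L<-x\}\le e^{-x}$ and $\mathbb E(L^-)^2\le2$. Substituting in (13) proves (5). ∎

By Pinsker's inequality, Jensen's inequality and (6), it follows that
$$\frac1n\sum_i\mathbb E\|r_i-\tilde r_i\|\le c\delta.\tag{14}$$

### B. Barycenters and Information Constraints

For the true beliefs, $\mathbb Ep_i=P$. As in [1],
$$\frac1n\sum_i\mathbb Eh(p_i)\ge\frac1nH(U^n|Y^n,Z^n)\ge h(P)-C.\tag{15}$$

For the decoder's beliefs, we compare two pairs of expressions:
$$\mathbb Eq_i=\mathbb E\sum_z\tilde r_i(z)q_i^z,\qquad S_{U_i}=\mathbb E\sum_zr_i(z)q_i^z,$$
$$\mathbb Eh(q_i)=\mathbb E\sum_z\tilde r_i(z)H(q_i^z),\qquad H_S(U_i|Y^n,Z^n)=\mathbb E\sum_zr_i(z)H(q_i^z).$$
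By (14), the two quantities in each line differ by at most $c\delta$ on average over $i$.

Change of measure, applied to $\pm\sum_i(\mathbb 1\{U_i=u\}-Q(u))$, gives $\|\frac1n\sum_iS_{U_i}-Q\|\le c\varepsilon$. Since $\varepsilon\le\delta$,
$$\Big\|\frac1n\sum_i\mathbb Eq_i-P\Big\|\le c\delta.\tag{16}$$

For the entropy, Bayes' rule gives
$$\begin{aligned}H_S(U^n|Y^n,Z^n)={}&-\mathbb E_S\sum_i\ln Q^{Z_i}(U_i)-\mathbb E_S\sum_i\ln\frac{\mathcal T(Y_i|X_i)}{R^\star(Y_i)}\\&-\mathbb E_S\ln\frac{Q_\sigma(Y^n|U^n)}{\mathcal T^{\otimes n}(Y^n|X^n)}-\mathbb E_S\ln\frac{(R^\star)^{\otimes n}(Y^n)}{Q_\sigma(Y^n|Z^n)}.\end{aligned}$$
We bound each term by change of measure from $Q_\sigma$.

- The variables $-\ln Q^{Z_i}(U_i)$ are i.i.d. and uniformly bounded, with mean $h(Q)\ge h(P)-c\varepsilon$. The first term is at least $nh(Q)-c\sqrt{nK}$.
- Given $X^n$, the summands of the second term are independent and bounded, with means at most $C$. This term is at least $-nC-c\sqrt{nK}$.
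- Each of the last two ratios has $Q_\sigma$-expectation at most $1$. Each of these terms is at least $-K$.

With (6) and subadditivity of entropy, we conclude that
$$\frac1n\sum_i\mathbb Eh(q_i)\ge h(P)-C-c\delta.\tag{17}$$

### C. Restoring the Constraints

Since $\Psi$ is discontinuous in $q$, we restore the constraints without moving any of the decoder's beliefs.

**Lemma 3 (Repair).** Suppose that a family satisfies (3) exactly, and (2) and (4) up to an error $\eta>0$. Then its utility is at most $\Phi^\sharp+c\eta$. If moreover $p_w=q_w$ for all $w$, its utility is at most $\Phi^\star+c\eta$.

*Proof.* Let $\bar p,\bar q$ be the barycenters and let $\theta=c_0\eta$. We may assume $\theta<1$, since utilities are bounded. Multiply all weights by $1-\theta$ and add, with weight $\theta$, the pair
$$p_0=P+\tfrac{1-\theta}\theta(P-\bar p),\qquad q_0=P+\tfrac{1-\theta}\theta(P-\bar q).$$
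Both vectors are within $1/c_0$ of $P$. Choose $c_0\ge2/C$ so large that this makes them probability vectors with $h\ge h(P)-C/2$.

Now (2) holds, and (3) holds because $\bar p\Gamma=\bar q\Gamma$. Each average entropy is at least $h(P)-C-\eta+\theta C/2$, so (4) holds. The utility changes by at most $c\theta$. If $p_w=q_w$ for all $w$, then $p_0=q_0$. ∎

For part 3, use Hoffman's bound to replace each $p_i$ by some $p_i'$ with $p_i'\Gamma=q_i\Gamma$. By (14), the average displacement is at most $c\delta$. So the utility (11) and the barycenter move by at most $c\delta$. By the $x\ln(1/x)$ modulus of continuity of entropy and Jensen's inequality, the average entropy moves by at most $c\delta\ln(1/\delta)$. In view of (15)–(17), Lemma 3 applies with $\eta=c\delta\ln(1/\delta)$.

For part 1, assume $\sqrt n\,\varepsilon_n\to0$, so that $K\to0$. Lemma 2 and Pinsker's inequality give $\mathbb E\|p_i-q_i\|\le2\sqrt{2K}$, uniformly in $i$ and $\sigma$. Replace $p_i$ by $q_i$ and apply the second statement of Lemma 3 with $\eta=o(1)$. ∎

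## Appendix D. Proof of Theorem III.6

We rank the source sequences by an exponential race, as in the Poisson functional representation of Li and El Gamal [19]. We then give them weights that decrease steeply along the ranking. The first sequence compatible with the state takes nearly all the posterior mass. The logarithm of its arrival time fluctuates on the scale $\sqrt n$, so the steep weights cost little more than $\sqrt n$ in log-likelihood.

Fix $0<\alpha'<\alpha$ and encode only the first $k=\lfloor\alpha'n\rfloor$ symbols. Each remaining symbol yields $\Psi(P,Q_n)\ge\Psi(P,P)-o(1)$.

In this appendix, $u,z,U,Z$ are sequences of length $k$, the functions $Q,\Gamma,a,b$ are extended by products, and $\Lambda,K$ refer to length $k$. Thus $\sqrt n\ll K\ll n$. Choose $\theta=\theta_n\to\infty$ with $\theta^2\sqrt n=o(K)$.

Take $N=\lceil e^{k\mathsf R}\rceil$ with $h(P)<\mathsf R<C/\alpha'$. Fix a channel code of length $n$ for the messages $0,1,\dots,N$, with decoder $\hat m$ and maximal error at most $e^{-cn}$.

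### A. Encoder

Write $u\sim z$ if $\Gamma(z|u)>0$. Put
$$\nu(u)=Q(u)a(u),\qquad\nu_z=\sum_{u\sim z}\nu(u)=\frac{Q\Gamma(z)}{b(z)}.$$
Under the true distribution, $\ln\nu_Z$ is a sum of uniformly bounded i.i.d. terms. Let $\ell$ be its mean. With probability tending to one,
$$|\ln\nu_Z-\ell|\le\theta\sqrt n.\tag{18}$$

For $1\le m\le N$ and each $u$, draw an independent exponential clock $s(m,u)$ of rate $\nu(u)$. Define
$$s_0=e^{-\ell-2\theta\sqrt n},\qquad f(s)=\frac1{2s_0}\min\{1,(s_0/s)^\theta\},\qquad\mu(m,u)=\frac{f(s(m,u))}{N\,a(u)}.$$
For $\theta\ge2$ we have $\int_0^\infty f\le1$. The density of $s(m,u)$ is at most $\nu(u)$. Hence
$$\mathbb E\,\mu(m,u)\le Q(u)/N.\tag{19}$$
Let
$$\mathcal G=\Big\{u:\sum_m\mu(m,u)\le nQ(u)\Big\},\qquad B(m,u)=\frac1n\,\mu(m,u)\mathbb 1_{\mathcal G}(u),$$
so that $\sum_mB(m,u)\le Q(u)$.

Let $E=\{\Lambda\ge(1-\gamma/3)K\}$.

- If $u\in E$, the encoder sends a uniform message in $\{1,\dots,N\}$.
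- Otherwise, it sends $m\ge1$ with probability $B(m,u)/Q(u)$, and $0$ with the remaining probability.

By (6), $P_\sigma$ is within $o(1)$ of the distribution $A$ under which the message $M$ is uniform on $\{1,\dots,N\}$ and independent of the true pair $(U,Z)$.

Extend $B$ to $(m,u,z,y^n)$ through the two channels, and let $\widetilde B=\mathbb 1\{\hat m=m\}B$. On nonzero messages, $Q_\sigma$ and $B$ coincide outside $E$. Therefore, with $t=e^{-(1-2\gamma/3)K}$,
$$\|\mathbb 1\{\hat m\ne0\}Q_\sigma-\widetilde B\|\le2Q(E)+e^{-cn}\le2e^{-(1-\gamma/3)K}+e^{-cn}=o(t).\tag{20}$$

### B. Control of the Posterior Beliefs

By factorizability,
$$B(m,u,z)=\frac{b(z)}{nN}\,f(s(m,u))\,\mathbb 1\{u\sim z,\ u\in\mathcal G\}.\tag{21}$$
Given $(m,z)$, let $\hat u$ be the sequence $u\sim z$ with the smallest clock, and let $\hat s$ be that clock. Then $\hat s$ is exponential of rate $\nu_z$, and $\hat u$ has distribution $\nu(u)/\nu_z=Q(u|z)$ on $\{u\sim z\}$. Given $(\hat u,\hat s)$, the clock of any other $u\sim z$ has density at most $\nu(u)$ on $(\hat s,\infty)$.

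The following four statements hold with probability tending to one, over the clocks and $(M,Z)\sim A$.

*(i) The winning clock satisfies $s_0\le\hat s\le\sqrt\theta/\nu_Z$.* Given (18), the two failure probabilities are at most $e^{-\theta\sqrt n}$ and $e^{-\sqrt\theta}$.

*(ii) The other compatible sequences have total $f$-weight at most $\theta^{-1/4}f(\hat s)$.* Given (i), the conditional mean of this weight is at most
$$\nu_Z\int_{\hat s}^\infty f=\frac{\nu_Z\,\hat s\,f(\hat s)}{\theta-1}\le\frac{\sqrt\theta}{\theta-1}f(\hat s),$$
and Markov's inequality applies.

*(iii) The winner belongs to $\mathcal G$.* The clocks of the other messages are independent of $\hat u$. By (19) and Markov's inequality, these messages contribute at most $(n-1)Q(\hat u)$ to $\sum_m\mu(m,\hat u)$, with probability tending to one. By (18), the remaining term satisfies
$$\frac{\mu(M,\hat u)}{Q(\hat u)}\le\frac1{Ns_0\,\nu_Z\,Q(\hat u|Z)}\le\frac{e^{3\theta\sqrt n}}{N\,Q(\hat u|Z)}.$$
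This tends to zero in probability, because $-\frac1k\ln Q(\hat u|Z)\to h(P)<\mathsf R$ and $\theta\sqrt n=o(n)$.

*(iv) We have $B(M,Z)\ge tA(M,Z)$.* By (i) and (18), for large $n$,
$$f(\hat s)=\frac1{2\hat s}\Big(\frac{s_0}{\hat s}\Big)^{\theta-1}\ge\nu_Z\,e^{-4\theta^2\sqrt n}.$$
With (iii) and (21), this gives $B(M,Z)\ge e^{-o(K)}Q\Gamma(Z)/N$. Lemma 1, applied to $\Gamma$, gives $Q\Gamma(Z)\ge e^{-(1-\gamma)K-o(K)}P\Gamma(Z)$ with probability tending to one. Since $A(M,Z)=P\Gamma(Z)/N$, the claim follows.

With probability tending to one, we also have $\hat m=M$ and $A(\hat m|Y^n)\ge1/2$. Then (iv) gives $\widetilde B(Y^n,Z)\ge\frac t2A(Y^n,Z)$. By (20) and Lemma 2, the decoder's posterior is within $o(1)$ of $B(\cdot|M,Z)$, in probability. By (ii), (iii) and (21), the latter is within $o(1)$ of the point mass at $\hat u$.

### C. Utility

With probability tending to one, every best reply thus maximizes $\phi_{\mathsf d}(\hat u_i,Z_i,\cdot)$ for all $i\le k$. Under $A$, the distribution of $U_i$ given the decoder's observations is still $P^{Z_i}$. So the encoder's average utility on these positions is at least
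$$\mathbb E_A\Big[\frac1k\sum_{i\le k}g(\hat u_i,Z_i)\Big]-o(1),$$
where the error term vanishes on average over the clocks.

Averaged over the clocks, $\hat u_i$ has distribution $Q_n^{Z_i}$ given $Z_i$, so this bound tends to $\Phi^\flat$. Some realization of the clocks does at least as well as the average. Letting $\alpha'\uparrow\alpha$ completes the proof. ∎
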